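\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bsort}{\mathbf{bsort}}
\newcommand{\map}{\mathbf{map}}
\newcommand{\flatmap}{\mathbf{flatmap}}
\newcommand{\idx}{\mathbf{index}}
\newcommand{\pre}{\mathbf{prefix}}
\newcommand{\solve}{\mathbf{solve}}
\newcommand{\near}{\mathit{near}}
\newcommand{\far}{\mathit{far}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\title{Faster Counting of Dominated Points\\ by Sorting and Scanning Short Tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\begin{abstract}
Counting, for each query, the data points in $\RR^m$ which it dominates is the basic case of aggregation over dominated points. It solves offline orthogonal range counting and evaluates empirical distribution functions. For constant $m$, range trees do it in time $O(n\log^{m-1}n)$. The best earlier bound we know on the word RAM is $O(n\log^{m-2+1/m}n)$, due to Chan and P\u{a}tra\c{s}cu (2010).

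We give a deterministic word RAM algorithm which uses linear space and runs in time $O(n\log n\log\log n)$ for $m=3$, and $O(n\log^{m-2}n/(\log\log n)^{m-3})$ for each constant $m\geq4$. For $m\geq4$ it also sums $O(\log n)$-bit integer weights faster than range trees, by a factor of $(\log\log n)^{m-2}$. A second algorithm finds the total number of dominating pairs in $\RR^3$ in time $O(n\log n)$, which is optimal when coordinates are accessed by comparisons.

The main algorithm is written with the primitives of Sroka and Tyszkiewicz, extended by sorting within blocks of a list. A constant number of these operations suffices for counting, on lists of $O(n\log^{m-1+\varepsilon}n)$ bits for any fixed $\varepsilon>0$, in place of $O(n\log^mn)$ bits.
\end{abstract}
\end{titlepage}

\section{Introduction}

This paper asks how much of the data expansion of a range tree has to be paid for when the aggregated values are counts. We state the problem first, and then recall what is known about it.

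The input consists of a list $D$ of data points and a list $Q$ of queries, all in $\RR^m$. The dimension $m$ is constant and $n=|D|+|Q|$. We write $d<q$, and say that $q$ \emph{dominates} $d$, if every coordinate of $d$ is smaller than the corresponding coordinate of $q$. Each data point has a weight $w(d)$, a nonnegative integer of $\beta$ bits, where $1\leq\beta=O(\log n)$. The task is to compute $\sum_{d<q}w(d)$ for every $q\in Q$. \emph{Counting} is the case where all weights are $1$. Logarithms are binary.

\subsection{Counting dominated points}

Bentley~\cite{bentley} used the empirical cumulative distribution function, which is the counting problem with $D=Q$, as a leading example of multidimensional divide-and-conquer. He obtained time $O(n\log^{m-1}n)$ for $m\geq2$, and the method works for any associative and commutative aggregation.

Counting can be done faster on the word RAM, because several short numbers fit in one word. The data structure of JaJa, Mortensen and Shi~\cite{jaja} answers a single query in time $O((\log n/\log\log n)^{m-1})$. Chan and P\u{a}tra\c{s}cu~\cite{cp} showed that much more is gained when the queries are known in advance. Once coordinates are replaced by ranks, their algorithm takes time $O(n\log^{m-2+1/m}n)$. This is $O(n\sqrt{\log n})$ in the plane, $O(n\log^{4/3}n)$ in $\RR^3$ and $O(n\log^{9/4}n)$ in $\RR^4$. We know of no later improvement for $m\geq3$. There are faster algorithms for reporting dominated points~\cite{clp}, but their running time includes the number of reported pairs.

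\subsection{Aggregation by parallel primitives}

Blelloch~\cite{blelloch} proposed building parallel algorithms from scans. Sroka and Tyszkiewicz~\cite{st} showed that aggregation over dominated points takes $O(1)$ sorts, scans, zips and flat maps, on lists of $O(n\log^{m-1}n)$ tuples. Each of their tuples names a node of a range tree and the point it was made from. It therefore has $\Theta(\log n)$ bits, and the lists have $O(n\log^mn)$ bits.

For counting, nearly all of these bits are addresses. The value which a data tuple delivers to its node is a single bit. Our starting point is to shorten the addresses.

\subsection{Our contribution}

Running times refer to the word RAM with $\Theta(\log n)$-bit words, on which two input coordinates can be compared in constant time. Put
\[
T_m(n)=\begin{cases}
n\log n\log\log n&\text{if }m=3,\\[2pt]
n\log^{m-2}n/(\log\log n)^{m-3}&\text{if }m\geq4.
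\end{cases}
\]

\begin{theorem}\label{thm:ram}
For each constant $m\geq3$, the numbers of points dominated by all the queries can be computed deterministically in time $O(T_m(n))$ and in $O(n)$ words of space. For $\beta$-bit integer weights the time is $O(\lceil\beta/\log\log n\rceil\,T_m(n))$.
\end{theorem}

Thus the exponent of the logarithm drops from $m-2+1/m$ to $m-2$. For weights of $\Theta(\log n)$ bits and $m\geq4$ the time is $O(n\log^{m-1}n/(\log\log n)^{m-2})$.

\begin{corollary}\label{cor}
For each constant $m\geq3$, the numbers of points in $n$ given axis-parallel boxes, for a set of $n$ points in $\RR^m$, can be computed in time $O(T_m(n))$. The same time suffices for a sequence, given in advance, of $n$ insertions, deletions and box counting queries in $\RR^{m-1}$.
\end{corollary}

In three dimensions the factor $\log\log n$ disappears if only the sum of the answers is needed.

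\begin{theorem}\label{thm:pairs}
For $m=3$, the number of pairs $(d,q)\in D\times Q$ with $d<q$ can be computed deterministically in time $O(n\log n)$. This is optimal among algorithms which access coordinates by comparisons.
\end{theorem}

With other parameters, the algorithm behind Theorem~\ref{thm:ram} is a program of constant length. It uses one operation which is not on the list in~\cite{st}: \emph{block sort}, which sorts consecutive blocks of a list separately.

\begin{theorem}\label{thm:prim}
For constants $m\geq2$ and $\varepsilon>0$, sums of $\beta$-bit integer weights over dominated points can be computed by $O(1)$ sorts, block sorts, scans, zips and flat maps, on lists of $O(n\log^{m-1}n\,(\beta+\log^\varepsilon n))$ bits. Here an input coordinate counts as $O(\log n)$ bits.
\end{theorem}

The method is to expand the data gradually. Each stage makes more copies of every point, but splits the problem into independent blocks so small that a copy can forget its global identity. It keeps only its position in its block. Answers are shortened in the same way: contributions which cross a block boundary are settled before the next stage begins. So the lists with many tuples have short tuples, and the lists with long tuples have few of them.

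The ingredients have a history. Cutting coordinates into digits and processing the resulting problems in packed form is the idea of Chan and P\u{a}tra\c{s}cu~\cite{cp}, who cut the coordinates once. Splitting a count into a part stored per block and a short remainder goes back at least to Chazelle~\cite{chazelle88}. Packed merge sort is due to Albers and Hagerup~\cite{ah}. What we add is a reduction which shortens coordinates, addresses and answers together, and loses no constant factor in the number of tuples. It can therefore be repeated at every scale. Theorem~\ref{thm:pairs} uses a different device, a two-dimensional version of the packed construction of wavelet trees~\cite{bgks,mnv}.

\section{Primitives}

\subsection{Data model}

As in~\cite{st}, data is kept in ordered lists of tuples. Positions start at $0$ and are not stored. The \emph{size} of a list is the total number of bits in its tuples. If $W$ divides the length of a list, its \emph{$W$-blocks} are the runs of $W$ tuples which start at multiples of $W$. We write $\one[\cdot]$ for the truth value of a condition. Queries have weight $0$, and $n$ is assumed to exceed a suitable constant.

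\subsection{Primitives and macros}

We take four operations from~\cite{st}. \emph{Sort} orders a list. \emph{Flat map} replaces each tuple by a list computed from it, and includes map and filtering. \emph{Zip} joins lists of equal length position by position. \emph{Scan} computes all prefix aggregations. Its segmented form does so separately in each maximal run of tuples with equal tags, and is expressible by an ordinary scan~\cite{blelloch}. The additional operation is the following.

\begin{definition}[Block sort]
$\bsort_W(X;K)$ is the list obtained by sorting each $W$-block of $X$ by the key $K$.\qed
\end{definition}

An ordinary sort could do this if every tuple carried the number of its block. That number has $\Theta(\log n)$ bits, which is the cost we want to avoid.

The macro $\idx_W(X)$ returns the positions of the tuples of $X$ modulo $W$. It is a scan of ones under addition modulo $W$, followed by a map. Most of the work is done by a second macro.

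\begin{definition}[Keyed prefix sum]
Let the tuple at position $i$ of $X$ determine a key $K_i$, an order $O_i$ and an integer value $V_i$. The list $\pre_W(X;K,O,V)$ has at position $i$ the sum of $V_{i'}$ over all positions $i'$ in the same $W$-block such that $K_{i'}=K_i$ and $(O_{i'},i')$ is lexicographically smaller than $(O_i,i)$.\qed
\end{definition}

To compute it, attach $\idx_{2W}(X)$, which gives the position in the block and the parity of the block. Sort each block by key, order and position. Scan the values, with the parity and the key as the tag, and subtract from each result the tuple's own value. Then sort each block back by position. This takes $O(1)$ primitives. If keys, orders and values have $\tau$ bits, all tuples involved have $O(\tau+\log W)$ bits.

Below, when a list is computed from $X$ and has the same length, we tacitly zip it with $X$ and treat it as a new field.

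\section{Checking dominance digit by digit}

Let $k=m-1$. The last coordinate will be represented by the order of a list, so here we compare vectors of $k$ integers.

Suppose the integers have $\ell=g\ell'$ bits, and cut each of them into $g$ digits of $\ell'$ bits, starting with the most significant one. A \emph{shape} is a vector $j=(j_1,\ldots,j_k)\in\{1,\ldots,g\}^k$. For a vector $x$, let $\pi_j(x)$ consist of the first $j_i-1$ digits of its $i$-th coordinate, for $i=1,\ldots,k$. Let $\delta_j(x)$ be the vector whose $i$-th entry is digit number $j_i$ of that coordinate. The following is the usual range tree decomposition. Its binary case is Lemma~2 of~\cite{st}.

\begin{lemma}\label{lem:digits}
The number of shapes $j$ such that $\pi_j(x)=\pi_j(y)$ and $\delta_j(x)<\delta_j(y)$ is $1$ if $x<y$, and $0$ otherwise.
\end{lemma}
\begin{proof}
The two conditions say that, in every coordinate $i$, the first digit in which $x$ and $y$ differ has number $j_i$ and is smaller in $x$. Such a $j_i$ exists exactly when $x_i<y_i$, and then it is unique.
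\end{proof}

\section{Algorithm}\label{sec:alg}

Let $N$ be the least power of two with $N\geq n$, and let $L=\log N$. Pad the input to $N$ points by adding copies of weight $0$. Replace each of the first $k$ coordinates by its rank, giving equal ranks to equal values. Then sort all points by the last coordinate, with queries before data points in case of a tie. This takes $O(1)$ primitives, as in~\cite{st}, or $O(n\log n)$ time. Now $q$ dominates $d$ exactly when $d$ precedes $q$ and has smaller ranks in all $k$ coordinates.

The recursion works on the following problem. For a power of two $\ell$, put
\[B_\ell=\min\{N,2^{k\ell}\}.\]

\begin{definition}[Instance]
An \emph{$\ell$-instance} is a list of triples $(x,u,f)$ whose length is a multiple of $B_\ell$. Here $x$ is a vector of $k$ integers of $\ell$ bits, $u$ is a weight and $f$ is a bit, equal to $1$ at the start of every $B_\ell$-block. The list is divided into \emph{segments}, which start at the tuples with $f=1$. The \emph{answer} for a tuple with vector $x$ is the total weight of the earlier tuples of its segment whose vectors are dominated by $x$.\qed
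\end{definition}

For $\ell\geq L$, the prepared input is an $\ell$-instance with one segment. We describe a procedure $\solve_\ell(I)$, which returns the answers for an $\ell$-instance $I$. For $\ell>1$ it calls $\solve_{\ell'}$, where $\ell=g\ell'$ and $g\geq2$ is a power of two to be chosen later. Write
\[B=B_\ell,\qquad B'=B_{\ell'},\qquad W=g^kB.\]

The first group of instructions gives the tuples their local addresses.

\begin{mdframed}
\begin{tabbing}
$k+14$~~~\=\kill
1\> $p=\idx_B(I)$\\
2\> $s=f+\pre_B(I;0,p,f)$
\end{tabbing}
\end{mdframed}

Thus $p$ is the position of a tuple in its block, and $s$ is the number of its segment in that block. If $\ell=1$, we finish by returning
\[\one[x=(1,\ldots,1)]\cdot\pre_B\bigl(I;s,p,u\cdot\one[x=(0,\ldots,0)]\bigr).\]
Otherwise we make one copy of each tuple for each shape.

\begin{mdframed}
\begin{tabbing}
$k+14$~~~\=\kill
3\> $E=\flatmap\bigl(I,\lambda(x,u,p,s).\,[(\kappa,p,a,u):j\in\{1,\ldots,g\}^k]\bigr)$,\\
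 \> \qquad where $\kappa=(j,s,\pi_j(x))$ and $a=\delta_j(x)$\\
4\> $S=\bsort_W(E;(\kappa,p))$
\end{tabbing}
\end{mdframed}

Keys are compared lexicographically. We call the $W$-blocks of $S$ \emph{frames}. Each frame holds the copies of one $B$-block of $I$. The tuples of a frame with the same $\kappa$ form a \emph{group}. A group is contiguous and keeps the order of $I$.

For a tuple $z$ of $S$ with digits $a$, let $c(z)$ be the total weight of the earlier tuples of its group whose digits are dominated by $a$. By Lemma~\ref{lem:digits}, the answer for a tuple of $I$ is the sum of $c(z)$ over its $g^k$ copies.

A group may be too long to serve as a segment of an $\ell'$-instance. So we cut the frames into $B'$-blocks, called \emph{small blocks}, and recurse inside them.

\begin{mdframed}
\begin{tabbing}
$k+14$~~~\=\kill
5\> $(b,e)=$ quotient and remainder of $\idx_W(S)$ divided by $B'$\\
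6\> $f'=\one\bigl[e=0\text{ or }\pre_W(S;\kappa,p,1)=0\bigr]$\\
7\> $\near=\solve_{\ell'}\bigl(\map(S,\lambda z.(a,u,f'))\bigr)$
\end{tabbing}
\end{mdframed}

Line 6 marks the starts of small blocks and of groups. Hence the argument in line 7 is an $\ell'$-instance, whose segments are the intersections of groups with small blocks. The value $\near$ is the part of $c(z)$ which comes from the small block of $z$. The fields $\kappa$ and $p$ are not passed to the recursive call.

The rest of $c(z)$, called $\far$, comes from earlier small blocks. Suppose first that $B'=B$. Each shape has exactly $B$ tuples in a frame, so each small block consists of the tuples of one shape. No group crosses its boundary, and we set $\far=0$ and go to line $k+13$.

Otherwise $B'=2^{k\ell'}$, and a position $e$ in a small block can be read as a vector $(e_1,\ldots,e_k)$ of digits. We create one \emph{counter} for each position, so every small block has a counter for every vector of digits. In line 8 the key $\kappa$ is encoded as an integer of $O(\ell)$ bits.

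\begin{mdframed}
\begin{tabbing}
$k+14$~~~\=\kill
8\> $\kappa^*=v+\pre_W(S;b,B'-1-e,v)$, where $v=\kappa\cdot\one[e=B'-1]$\\
9\> $C=\flatmap\bigl(S,\lambda z.\,[z,\ \text{counter}(b,e,\kappa^*)]\bigr)$
\end{tabbing}
\end{mdframed}

Line 8 gives every tuple of small block $b$ the key of the last tuple of that block, which we denote by $\kappa^*_b$. Each of the next lines is one call of $\pre_{2W}(C;K,O,V)$. The table lists the triple $(K,O,V)$ for both kinds of tuples. The middle line is executed for $i=1,\ldots,k$, the vector $e^{-i}$ is $e$ without its $i$-th entry, and $\bot$ is a key used by no counter.

\begin{mdframed}
\begin{tabular}{@{}llll@{}}
 & result & tuples of $S$ & counters\\[3pt]
10 & $h_0$ & $((b,\kappa,a),\,0,\,u)$ & $((b,\kappa^*,e),\,1,\,0)$\\
$10+i$ & $h_i$ & $(\bot,\,0,\,0)$ & $((b,e^{-i}),\,e_i,\,h_{i-1})$\\
$k+11$ & $\far$ & $((\kappa,a),\,2b,\,0)$ & $((\kappa^*,e),\,2b+1,\,h_k)$
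\end{tabular}
\end{mdframed}

\begin{lemma}\label{lem:far}
For every tuple $z$ of $S$ we have $c(z)=\near+\far$.
\end{lemma}
\begin{proof}
The case $B'=B$ was treated above. In the other case, fix a frame. After line 10, the counter $(b,e)$ holds the total weight of the tuples of small block $b$ with key $\kappa^*_b$ and digits equal to $e$. Line $10+i$ replaces equality in coordinate $i$ by strict inequality. Thus $h_k(b,e)$ is the total weight of the tuples of small block $b$ with key $\kappa^*_b$ and digits dominated by $e$.

Let $z$ lie in small block $b$ and have key $\kappa$ and digits $a$. Line $k+11$ gives it the sum of $h_k(b',a)$ over all $b'<b$ with $\kappa^*_{b'}=\kappa$. The group of $z$ is contiguous, so it meets an earlier small block exactly when it contains the last tuple of that block. The sum is therefore the whole contribution of earlier small blocks to $c(z)$.
\end{proof}

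It remains to add up the copies and restore the order of $I$.

\begin{mdframed}
\begin{tabbing}
$k+14$~~~\=\kill
$k+12$\> filter the counters out of $C$, leaving $S$ with the field $\far$\\
$k+13$\> $t=\near+\far+\pre_W(S;p,j,\near+\far)$\\
$k+14$\> $U=$ the tuples of $S$ with $j=(g,\ldots,g)$\\
$k+15$\> return the field $t$ of $\bsort_B(U;p)$
\end{tabbing}
\end{mdframed}

Within a frame, $p$ identifies a tuple of $I$. After line $k+13$, its copy with the last shape holds the sum of $c(z)$ over all its copies, which is its answer. Line $k+14$ keeps exactly $B$ tuples of each frame, and line $k+15$ puts them in their original order. We have proved the correctness part of the next lemma.

\begin{lemma}\label{lem:reduction}
An $\ell$-instance of length $M$ reduces to one $\ell'$-instance of length exactly $g^kM$. The reduction uses $O(1)$ primitives on lists of at most $2g^kM$ tuples. All tuples have $O(\ell+\beta)$ bits, and all sorted blocks have length $2^{O(\ell)}$. The constants depend on $m$ only.
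\end{lemma}
\begin{proof}
Since $g\leq\ell$, we have $\log W\leq k\log g+k\ell\leq2k\ell$. So positions, segment numbers, shapes, prefixes and digits have $O(\ell)$ bits. Every sum of weights is at most $2^\beta W$. The longest list is $C$.
\end{proof}

The word ``exactly'' matters. The counters do not enter the recursive call, and nothing is padded. A constant factor lost at each of $\log\log n$ levels would cost a power of $\log n$.

\begin{proof}[Proof of Theorem~\ref{thm:prim}]
Let $r=\lceil1/\varepsilon\rceil$, let $g$ be the least power of two with $g^r\geq L$, and put $\Lambda=g^r$. Then $g\leq2L^{1/r}$ and $\Lambda\leq2^rL$. Run $\solve_\Lambda$ with this $g$ at every level. After $r$ reductions we reach $\ell=1$, so the number of primitives is $O(r)$.

By Lemma~\ref{lem:reduction}, the lists used in passing from $\ell=g\ell'$ to $\ell'$ have size
\[O\bigl(N(\Lambda/\ell')^k(g\ell'+\beta)\bigr)=O\bigl(N\Lambda^k(g+\beta)\bigr),\]
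because $k\geq1$. This is the claimed bound. It also covers the case $\ell=1$ and the preparation of the input.
\end{proof}

\section{Improvement by word packing}

On the word RAM we store a list as a string of bits, with all tuples padded to the same width. We use $g=2$. Then every flat map produces $O(1)$ tuples from one, and every function of a tuple in Section~\ref{sec:alg} takes $O(1)$ word operations. The next lemma is standard, and we include the proof for completeness.

\begin{lemma}\label{lem:packing}
Consider one primitive of the reduction with $g=2$, applied to lists of $\Theta(N)$ tuples of at most $\tau=O(L)$ bits. After preprocessing in time $\sqrt N\,L^{O(1)}$, independent of the lists, a flat map, zip or scan takes time $O(N\tau/L)$. A block sort whose block length $W\geq2$ is a power of two takes time $O(N\tau\log W/L)$.
\end{lemma}
\begin{proof}
If $\tau>L/16$, process the tuples one at a time and use merge sort. Otherwise let $\sigma$ be the largest power of two with $\sigma\tau\leq L/16$, and call $\sigma$ consecutive tuples a \emph{chunk}. A chunk can be read from any position, or appended to a list, in constant time. We use tables indexed by at most $L/2$ bits, whose entries have $O(1)$ words and are computable in time $L^{O(1)}$.

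For a flat map, a table returns the image of a chunk and its length. For a zip, it joins two chunks. For a scan, it takes a chunk together with the preceding tag and sum, and returns the scanned chunk. In each case there are $O(N/\sigma)=O(N\tau/L)$ lookups.

If $W\leq\sigma$, a table sorts all the blocks of a chunk at once. Otherwise sort each chunk by a table, and merge runs in $\log(W/\sigma)$ rounds. To merge two runs, read the next $\sigma$ tuples of each, or all remaining ones if there are fewer. A table returns the $\sigma$ smallest of them and the number taken from each run. So a round takes $O(N/\sigma)$ lookups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
First let $\beta\leq\lceil\log L\rceil$. Let $\Lambda$ be the least power of two with $\Lambda\geq L$. Let $\ell_0$ be the largest power of two with $2^{k\ell_0}\leq\sqrt L$, so that $\ell_0=\Theta(\log L)$. We run $\solve_\Lambda$ with $g=2$ and stop the recursion at $\ell_0$. At level $\ell$, tuples have $O(\ell+\beta)=O(\ell)$ bits.

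Write $t(\ell)$ for the time needed to solve an $\ell$-instance of length $N$. The reduction yields an $(\ell/2)$-instance of length $2^kN$. Its blocks are independent and their length divides $N$, so we cut it into $2^k$ instances of length $N$ and solve them one after another. Lemmas~\ref{lem:reduction} and~\ref{lem:packing} give
\begin{equation}\label{eq:rec}
t(\ell)\leq2^k\,t(\ell/2)+O(N\ell^2/L).
\end{equation}

At level $\ell_0$ a block has at most $\sqrt L$ tuples, while a chunk has $\Theta(L/\log L)$ of them. Both lengths are powers of two, so the list splits into chunks made of whole blocks. One table lookup returns all the answers for a chunk, and $t(\ell_0)=O(N\ell_0/L)$. Unfolding~\eqref{eq:rec}, we get
\[
t(\Lambda)=O\Bigl(\sum_\ell(\Lambda/\ell)^k\,\frac{N\ell^2}{L}\Bigr)
=O\Bigl(NL^{k-1}\sum_\ell\ell^{2-k}\Bigr),
\]
where $\ell$ runs over the powers of two from $\ell_0$ to $\Lambda$. For $k=2$ the last sum is $O(\log L)$. For $k\geq3$ it is geometric and equals $O(\ell_0^{2-k})$. As $k=m-1$, this gives $t(\Lambda)=O(T_m(n))$.

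The preparation of the input takes time $O(n\log n)$, which is within this bound. There are $O(1)$ tables for each of the $O(\log L)$ levels, and together they take $o(n)$ time and space. Only one call per level is active at any moment. The call at level $\ell$ occupies $O(N\ell/L)$ words, so the total space is $O(N)$.

For larger $\beta$, cut the weights into pieces of $\lceil\log L\rceil$ bits. Solve the problem for each piece and add the shifted results, which fit in $O(1)$ words.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Replace the coordinates of the points and of the box corners by ranks. The indicator of an interval is then the difference of two indicators of the form $\one[x<y]$. So the count in a box is a signed sum of $2^m$ counts of dominated points. For the second statement, use time as coordinate number $m$, and subtract the count of earlier deletions from the count of earlier insertions.
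\end{proof}

\section{Dominating pairs in three dimensions}

For $m=3$, every level of~\eqref{eq:rec} costs $O(n\log n)$. If only the total is wanted, no answers have to travel back to the queries, and the levels can be avoided. We build all the lists of the binary range tree directly, with four bits per point in each. Every list is assembled from \emph{two} earlier ones, each of which supplies a bit that the other lacks.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Prepare the input as in Section~\ref{sec:alg}, without padding. Denote the bits of the two ranks of a point by $x_1,\ldots,x_L$ and $y_1,\ldots,y_L$, most significant first, and its position in the sorted list by $z$. For $0\leq i,j<L$, let $A_{i,j}$ list the points in the lexicographic order of
\[(x_i,x_{i-1},\ldots,x_1,\ y_1,\ldots,y_j,\ z).\]
A \emph{group} is a maximal run in which these $i+j$ bits are constant. For each point, $A_{i,j}$ stores only its type (data or query), a flag marking the start of a group, and the bits $x_{i+1}$ and $y_{j+1}$. We process the lists by tables, in chunks of $\sigma=\Theta(L)$ points.

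\emph{Counting.} By Lemma~\ref{lem:digits} with one-bit digits, we need the number of pairs, over all groups of all lists, in which a data point with stored bits $(0,0)$ precedes a query with stored bits $(1,1)$. Call such points and queries \emph{active}. For a chunk, a table returns the number of these pairs inside it and tells whether it contains a flag. It also returns the number of active queries before the first flag, and the number of active data points from the last flag on. If there is no flag, both numbers refer to the whole chunk. We maintain the number of active data points seen in the current group, and one multiplication accounts for the pairs which enter the chunk from the left. So one list takes time $O(n/L)$.

\emph{Building the lists.} The order of $A_{i,j}$ arises in two ways:
\begin{enumerate}
\item from $A_{i-1,j}$, by stably partitioning the whole list by the stored bit $x_i$;
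\item from $A_{i,j-1}$, by stably partitioning each group by the stored bit $y_j$.
\end{enumerate}
We obtain the $2L-1$ lists with $i=0$ or $j=0$ by applying these steps to the full tuples, in time $O(n)$ per list. For $i,j\geq1$ we apply both steps to the packed lists and zip the results. Step~1 supplies the type and $y_{j+1}$, and step~2 supplies $x_{i+1}$.

Step~1 also supplies the flags. A point starts a group of $A_{i,j}$ exactly when it is the first one with its value of $x_i$ in its group of $A_{i-1,j}$. A table marks these points before the partition, carrying from chunk to chunk the set of values seen in the current group.

A stable partition of a run of $t$ points takes time $O(1+t/L)$, using a table which splits a chunk into its two subsequences. This handles step~1. In step~2 the groups may be short. Starting at the beginning of a group, look at the next $\sigma$ points. If another group starts among them, one lookup partitions all groups before the last such start, and we move to that start. Otherwise the current group is the last one or has at least $\sigma$ points, and we find its end chunk by chunk and partition it as a run. Any two consecutive moves advance by at least $\sigma$ points or finish the list. So step~2 also takes time $O(n/L)$.

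The total time is $O(L\cdot n+L^2\cdot n/L)=O(n\log n)$.

\emph{Optimality.} Place two sets of reals on the diagonal of $\RR^3$ and count the dominating pairs in both directions. The two counts add up to the product of the sizes exactly when the sets are disjoint. Deciding this requires $\Omega(n\log n)$ comparisons~\cite{benor}.
\end{proof}

\section{Relation to range trees and complexity}

The instances at level $\ell$ are pieces of the node lists of a range tree of degree $2^\ell$. A single reduction from $\ell=\Lambda$ to $\ell'=1$ makes the same kind of expansion as~\cite{st}, with $\Theta(n\log^{m-1}n)$ tuples which all carry full addresses. Theorem~\ref{thm:prim} has as many tuples at its last level, but they only need addresses in the blocks of the level above. That theorem concerns programs built from primitives. In the MPC model, where local computation is free, the algorithm of Tao~\cite{tao} has a smaller load.

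In our notation, the algorithm of Chan and P\u{a}tra\c{s}cu~\cite{cp} uses one intermediate level $\ell$. It spends constant time per tuple on reaching that level, and then solves each instance by packed binary divide-and-conquer. Its cost is
\[O\bigl(n(L/\ell)^{m-1}(1+\ell^m/L)\bigr),\]
and the factor $\log^{1/m}n$ comes from balancing the two terms. In~\eqref{eq:rec} the passage between levels is itself packed, and its cost is quadratic in $\ell$ in every dimension. The branching factor $2^{m-1}$ matches this growth for $m=3$ and outweighs it for $m\geq4$. For $m=2$ the sorts dominate, and we do not improve on~\cite{cp}.

There is a reason to expect that the exponent $m-2$ is harder to lower. Chazelle~\cite{chazelle97} proved that computing the sums of weights in $n$ given boxes, for $n$ points in $\RR^m$, can require $\Omega(n(\log n/\log\log n)^{m-1})$ operations if only additions are allowed. So executing such a computation with $O(\log n)$ additions per instruction cannot give a smaller exponent for boxes. This is not a lower bound for the word RAM, which can subtract and inspect the weights.

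\section{Summary and future research}

We have shown that dominated points can be counted on the word RAM with the exponent $m-2$ of the logarithm, in every constant dimension $m\geq3$. For $m=3$ there is an extra factor $\log\log n$, which we can remove for the total count. The same reduction saves almost a logarithm in the bit size of programs with a constant number of primitives, provided that sorting within blocks is one of them.

Two questions remain. The first is whether the individual counts in $\RR^3$ can be found in time $O(n\log n)$. The second concerns arbitrary aggregations. Our savings depend on the weights being integers which can be packed into words, and we do not settle whether $n\log^{m-1}n$ applications of a general associative and commutative operation are necessary.

\end{document}
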